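\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\nb}{ne}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\CIM}{CIM}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Greedy Causal Discovery Moves Within Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Markov equivalence classes of directed acyclic graphs on $p$ nodes label the vertices of the characteristic imset polytope $\CIM_p$.
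Linusson, Restadh and Solus proved that two families of pairs of graphs, the turn pairs and the edge pairs, span edges of $\CIM_p$, and deduced that the GES, GIES and MMHC algorithms are edge-walks.
Their proof constructs four cost vectors and determines the maximizers of each.
We replace it with one short argument that proves more:
for any two nodes $i$ and $j$, fixing all coordinates except those indexed by supersets of $\{i,j\}$ cuts out a face of $\CIM_p$ that is a simplex.
Every turn pair, every edge pair, and every addition, deletion or reversal of an arrow lies in such a face by definition.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec: intro}

Directed acyclic graphs (DAGs) are a standard language for cause and effect in multivariate systems \cite{P00}.
A DAG on $[p]\coloneqq\{1,\dots,p\}$ specifies a model for random variables $X_1,\dots,X_p$, in which each variable is conditionally independent of its other non-descendants once its parents are known.
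DAGs that specify the same model are \emph{Markov equivalent}, and causal discovery from observational data seeks the \emph{Markov equivalence class} (MEC) of the DAG behind the data.

A common strategy is to improve a score by changing one arrow at a time.
It is followed by the Greedy Equivalence Search (GES) \cite{C02}, its extension GIES \cite{HB12}, and Max-Min Hill Climbing (MMHC) \cite{TBA06}.
A second strategy is polyhedral.
Studen\'y, Hemmecke and Lindner \cite{SHL10} encoded each MEC by a $0/1$-vector, its \emph{characteristic imset}, so that the usual scores become affine functions on the convex hull $\CIM_p$ of these vectors.

The two strategies are closely related.
Studen\'y, Vomlel and Hemmecke \cite{SVH10} showed that inclusion neighbors, between which GES moves, are adjacent on the standard imset polytope, an affine copy of $\CIM_p$.
Linusson, Restadh and Solus \cite{LRS21} treated reversals as well as additions and deletions.
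They defined \emph{turn pairs} and \emph{edge pairs}, proved that both span edges of $\CIM_p$, and concluded that GES, GIES and MMHC are edge-walks, as the greedy SP algorithm \cite{SWU21} is by design.
Their proof first computes the effect of each move on the imset.
It then splits each of the two adjacency theorems into two cases, builds a cost vector for each case, and handles several small configurations separately.
Later work found further edges, including all edges of the faces given by a tree or a cycle as skeleton \cite{LRS22}, and edges that add several parents to one node \cite{R23}; the latter paper relies on \cite{LRS21} for changes of a single arrow.
Simplices are known to occur in special situations.
Xi and Yoshida \cite{XY15} showed that the DAGs compatible with a fixed node order span a product of simplices, and the DAGs whose skeleton is a given star span a simplex \cite{LRS22}.

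In Section~\ref{sec: edges} we derive the main results of \cite{LRS21} from a single statement, which to our knowledge is new: the imsets that agree with a given one outside the supersets of a pair $\{i,j\}$ are the vertices of a simplex face (Theorem~\ref{thm: simplex}).
Any two vertices of a simplex are adjacent, so it is enough to know \emph{where} a move changes the imset, and there is no need to know \emph{how}.
The theorems on turn pairs and edge pairs (Theorem~\ref{thm: pairs}) and on edge-walks (Theorem~\ref{thm: geometric}) follow at once.
The proof of Theorem~\ref{thm: simplex}, given in Appendix~\ref{sec: proofs}, takes about a page and starts from the definition of the imset.

\section{Preliminaries}
\label{sec: prel}

Our reference for polytopes is \cite{Z95}, and our notation follows \cite{LRS21}.
For a DAG $\GG$ on $[p]$, we write $\pa_\GG(i)$ for the set of parents of $i$.
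The \emph{skeleton} $G$ of $\GG$ is the underlying undirected graph, and $\nb_G(i)$ is the set of nodes adjacent to $i$.
A \emph{clique} is a possibly empty set of pairwise adjacent nodes.
A \emph{v-structure} is a configuration $a\to h\leftarrow b$ with $a$ and $b$ distinct and non-adjacent.
We fix, for every DAG, a topological order, in which parents precede their children; the words ``earlier'', ``later'' and ``last'' refer to this order.

Let $S\subseteq[p]$ with $|S|\geq2$.
Call $h\in S$ a \emph{head} of $S$ in $\GG$ if $S\setminus\{h\}\subseteq\pa_\GG(h)$.
The \emph{characteristic imset} of $\GG$ is the vector $c_\GG$ with $c_\GG(S)=1$ if $S$ has a head and $c_\GG(S)=0$ otherwise.
We write $e_S$ for the unit vector indexed by $S$, and set
\[
\CIM_p\coloneqq\conv\left(c_\GG\colon \GG\text{ a DAG on }[p]\right)\subseteq\RR^{2^p-p-1}.
\]
Being $0/1$-vectors, the imsets are exactly the vertices of $\CIM_p$.
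Two facts from \cite{SHL10} connect this polytope to statistics: $c_\GG=c_\HH$ if and only if $\GG$ and $\HH$ are Markov equivalent, and every decomposable, score equivalent score, such as the BIC, is an affine function of $c_\GG$.
We use them only to interpret the results.

Only the last node of $S$ can be a head, so
\begin{equation}
\label{eq: last}
c_\GG(S)=1\iff\text{the last node of $S$ is adjacent to all other nodes of $S$.}
\end{equation}
In particular, $c_\GG(\{a,b\})=1$ exactly when $a$ and $b$ are adjacent.
If they are not, then $c_\GG(\{a,h,b\})=1$ exactly when $a\to h\leftarrow b$.
The next lemma is the imset form of the Verma--Pearl theorem \cite{VP90}; see \cite[Corollary~2.2.6]{L12}.
We include a proof for completeness.

\begin{lemma}
\label{lem: small sets}
If $c_\DD$ and $c_\EE$ agree on all sets of size $2$ and $3$, then $c_\DD=c_\EE$.
\end{lemma}

\begin{proof}
The two DAGs have the same skeleton and v-structures.
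Suppose that $S$ has a head $h$ in one of them, say $\DD$, but none in $\EE$.
By \eqref{eq: last}, the last node $a$ of $S$ in $\EE$ is non-adjacent to some other $b\in S$.
Then $h\notin\{a,b\}$, so $a\to h\leftarrow b$ is a v-structure of $\DD$, and hence of $\EE$.
This contradicts the choice of $a$.
\end{proof}

We also use the following standard property of $0/1$-polytopes.

\begin{lemma}
\label{lem: face}
Prescribe values $b_S\in\{0,1\}$ for some of the coordinates $S$.
The imsets taking these values are the vertices of a (possibly empty) face of $\CIM_p$.
\end{lemma}

\begin{proof}
Summing over the prescribed coordinates, every $0/1$-vector $x$ satisfies $\sum_S(2b_S-1)x_S\leq\sum_S b_S$, with equality exactly when it takes the prescribed values.
\end{proof}

For an undirected graph $G$, let $\CIM_G$ and $\CIM_{\subseteq G}$ be the convex hulls of the imsets of the DAGs whose skeleton equals $G$, or is contained in $G$, respectively.
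Both are obtained by prescribing values on $2$-sets, so both are faces of $\CIM_p$, as observed in \cite[Proposition~2.4]{LRS21}.

\section{Simplices and Edges of the $\CIM$ Polytope}
\label{sec: edges}

Throughout, $i$ and $j$ are distinct nodes, and for $T\subseteq[p]\setminus\{i,j\}$ we abbreviate $T\cup\{i,j\}$ to $Tij$.
One relation between DAGs will cover all the moves that we consider.

\begin{definition}
\label{def: agree}
Two DAGs $\GG$ and $\HH$ on $[p]$ \emph{agree away from $\{i,j\}$} if $c_\GG(S)=c_\HH(S)$ whenever $\{i,j\}\not\subseteq S$.
\end{definition}

The value $c_\GG(S)$ depends only on the subgraph induced on $S$.
Hence two DAGs agree away from $\{i,j\}$ if one arises from the other by adding, deleting or reversing an arrow between $i$ and $j$.

\begin{theorem}
\label{thm: simplex}
Let $\FF$ be the set of all DAGs that agree with a given DAG away from $\{i,j\}$.
Then $\conv(c_\DD\colon\DD\in\FF)$ is a face of $\CIM_p$, and this face is a simplex.
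\end{theorem}

The proof, in Appendix~\ref{sec: proofs}, shows that in every nonempty set of vertices of this face, a single coordinate separates one vertex from all the others.
Since any two vertices of a simplex span an edge, and a face of a face is a face, we obtain an adjacency criterion.

\begin{corollary}
\label{cor: edge}
If $\GG$ and $\HH$ agree away from $\{i,j\}$ and $c_\GG\neq c_\HH$, then $\conv(c_\GG,c_\HH)$ is an edge of $\CIM_p$, and hence of every face of $\CIM_p$ that contains it.
\end{corollary}

We first apply this to the two relations of \cite[Definitions~3.1 and~3.6]{LRS21}.

\begin{definition}[Turn pair]
\label{def: turn pair}
Let $\GG$ and $\HH$ be DAGs with a common skeleton $G$ in which $i$ and $j$ are adjacent.
For $v\in\{i,j\}$, let $S_v\subseteq[p]\setminus\{i,j\}$ satisfy $c_\GG(T\cup\{v\})=1$ for every nonempty $T\subseteq S_v$.
Assume that at least one of
\[
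\SSS^+\coloneqq\{Tij\colon T\subseteq S_i,\ T\not\subseteq\nb_G(j)\},\qquad
\SSS^-\coloneqq\{Tij\colon T\subseteq S_j,\ T\not\subseteq\nb_G(i)\}
\]
is nonempty.
Then $\{\GG,\HH\}$ is a \emph{turn pair} if $c_\HH-c_\GG=\sum_{S\in\SSS^+}e_S-\sum_{S\in\SSS^-}e_S$.
\end{definition}

\begin{definition}[Edge pair]
\label{def: edge pair}
Let $\GG$ and $\HH$ be DAGs with $i$ and $j$ non-adjacent in $\GG$.
Let $S^\ast\subseteq[p]\setminus\{i,j\}$ satisfy $c_\GG(T\cup\{i\})=1$ for every nonempty $T\subseteq S^\ast$.
Then $\{\GG,\HH\}$ is an \emph{edge pair} if $c_\HH-c_\GG=\sum_{T\subseteq S^\ast}e_{Tij}$.
\end{definition}

\begin{theorem}[{\cite[Theorems~3.4 and~3.9]{LRS21}}]
\label{thm: pairs}
For every turn pair or edge pair $\{\GG,\HH\}$, the segment $\conv(c_\GG,c_\HH)$ is an edge of $\CIM_p$.
For a turn pair with skeleton $G$, it is also an edge of $\CIM_G$.
\end{theorem}

\begin{proof}
In both definitions $c_\HH-c_\GG$ is supported on sets of the form $Tij$, so by Corollary~\ref{cor: edge} we need only check that it is nonzero.
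For an edge pair, its $\{i,j\}$-coordinate is $1$.
For a turn pair, $\SSS^+$ and $\SSS^-$ are not both empty, and they are disjoint because $S_i\subseteq\nb_G(i)$.
\end{proof}

Corollary~\ref{cor: edge} is strictly stronger than Theorem~\ref{thm: pairs}.

\begin{example}
\label{ex: tetrahedron}
On the four nodes $i,j,x,y$, let $\DD_1$ be the path $j\to y\to i\to x$.
The DAGs that agree with $\DD_1$ away from $\{i,j\}$ have four distinct imsets, which are the vertices of a tetrahedron.
Their non-constant coordinates are as follows.
\[
\begin{array}{l|ccc}
 & \{i,j\} & \{x,i,j\} & \{y,i,j\}\\ \hline
\DD_1\colon\ j\to y\to i\to x & 0&0&0\\
\DD_2\colon\ j\to y\leftarrow i\to x & 0&0&1\\
\DD_3\colon\ j\to y\leftarrow i\to x,\ \ j\to i & 1&0&1\\
\DD_4\colon\ j\to y\leftarrow i\leftarrow x,\ \ j\to i & 1&1&1
\end{array}
\]
The edge $\conv(c_{\DD_1},c_{\DD_4})$ does not come from a turn pair, since the skeletons differ.
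Nor does it come from an edge pair, since its endpoints differ in three coordinates, and $3$ is not of the form $2^{|S^\ast|}$.
\end{example}

We now turn to the algorithms.
An \emph{edge-walk} on a polytope is a sequence of vertices in which consecutive vertices span an edge.
A search algorithm is a \emph{greedy edge-walk} if it looks for better scores by moving along edges.
As in \cite{LRS21}, it may inspect only some of the edges at each vertex, and the scores of GES, GIES and MMHC are taken to be decomposable and score equivalent.

\begin{theorem}[{\cite[Theorem~3.10]{LRS21}}]
\label{thm: geometric}
Each of the following is a greedy edge-walk on a convex polytope:
\begin{enumerate}[label=(\arabic*)]
\item GES, on $\CIM_p$;
\item GIES applied to observational data, on $\CIM_p$;
\item MMHC, on a face of $\CIM_p$;
\item greedy SP, on a DAG associahedron.
\end{enumerate}
\end{theorem}

\begin{proof}
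A step of GES passes to a higher-scoring MEC obtained by adding an arrow to, or deleting an arrow from, some DAG in the current MEC \cite{C02}.
On observational data, GIES also allows the reversal of an arrow \cite{HB12}.
The DAGs before and after such a step agree away from the endpoints of the arrow, and their imsets differ because their scores do.
By Corollary~\ref{cor: edge}, the step follows an edge of $\CIM_p$ along which the score, an affine function, increases.

MMHC first computes an undirected graph $G$ of permitted adjacencies, and then climbs by additions, deletions and reversals among the DAGs whose skeleton is contained in $G$ \cite{TBA06}.
By Corollary~\ref{cor: edge}, each such move either stays at the current vertex or follows an edge of the face $\CIM_{\subseteq G}$.
(This also covers the non-improving moves made when a tabu list is used.)

Item (4) holds by definition, here as in \cite{LRS21}.
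Greedy SP is defined in \cite[Section~3]{SWU21} as a search along edges of the DAG associahedron, a convex polytope constructed in \cite{MUWY18} whose vertices are labeled by DAGs, for a vertex whose DAG has fewer arrows.
\end{proof}

\section{Discussion}
\label{sec: discussion}

Additions, deletions and reversals give edges of $\CIM_p$ for the same reason: they cannot be detected once either endpoint of the arrow is removed.
In these terms, Corollary~\ref{cor: edge} says that two distinct MECs are adjacent whenever there are two nodes such that deleting either one makes the two classes equal.
One such node is not enough.
On the nodes $i,a,b$, the four subgraphs of $a\leftarrow i\to b$ coincide after deleting $i$, but their imsets $0$, $e_{\{a,i\}}$, $e_{\{b,i\}}$ and $e_{\{a,i\}}+e_{\{b,i\}}$ form a square, whose diagonals are not edges.

Two ingredients of our proof are already present in \cite[Appendix~A]{LRS21}.
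The large weights in the cost vectors there serve to fix coordinates, as in Lemma~\ref{lem: face}, and the case analysis there also asks which node can be the head of a set containing $i$ and $j$.
Proving affine independence by triangularity is likewise standard; see \cite[Proposition~3.5]{CHP26} for a recent use with imsets.
The saving comes from treating the whole face at once rather than one pair of vertices.
Its vertices are labeled by sets, and inclusion of labels can be read off from a single coordinate, so there are no weights to balance.

\appendix

\section{Proof of Theorem~\ref{thm: simplex}}
\label{sec: proofs}

By Lemma~\ref{lem: face}, the imsets of the members of $\FF$ are the vertices of a face.
We must show that they are affinely independent.

The members of $\FF$ have the same adjacencies, except possibly between $i$ and $j$, and the same v-structures on triples that do not contain both $i$ and $j$.
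Let
\[
C\coloneqq\{k\colon i\to k\leftarrow j\text{ in at least one member of }\FF\}.
\]
Thus each node of $C$ is adjacent to both $i$ and $j$ in every member of $\FF$.
For $\DD\in\FF$, let $\ell=\ell_\DD$ be the later of $i$ and $j$, and put
\[
\eps_\DD\coloneqq c_\DD(\{i,j\}),\qquad P_\DD\coloneqq\pa_\DD(\ell)\setminus\{i,j\}.
\]
We make three observations, valid for every $\DD\in\FF$ and $T\subseteq[p]\setminus\{i,j\}$.

\begin{enumerate}[label=(\alph*),itemsep=4pt]
\item \emph{If $T\cap C=\emptyset$, then $c_\DD(Tij)=1$ if and only if $\eps_\DD=1$ and $T\subseteq P_\DD$.}

A head of $Tij$ cannot lie in $T$, as it would belong to $C$, and it cannot be the earlier of $i$ and $j$.
So the only candidate is $\ell$, and the condition says that $\ell$ is a head.

\item \emph{If $T\subseteq C$ is a clique, then $c_\DD(Tij)=0$ if and only if $\eps_\DD=0$ and $T\subseteq P_\DD$.}

The only pair in $Tij$ that can be non-adjacent is $\{i,j\}$.
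So by \eqref{eq: last}, $c_\DD(Tij)=0$ exactly when $\eps_\DD=0$ and $\ell$ is last in $Tij$.
As every node of $T$ is adjacent to $\ell$, the latter means $T\subseteq P_\DD$.

\item \emph{The set $P_\DD\cap C$ is a clique.}

Two non-adjacent nodes $k,k'$ in this set would give a v-structure $k\to\ell\leftarrow k'$ that avoids one of $i$ and $j$.
Every member of $\FF$ would then contain the arrow $k\to\ell$, contrary to $k\in C$.
\end{enumerate}

Now give each $\DD\in\FF$ the label $(\eps_\DD,K_\DD)$, where
\[
K_\DD\coloneqq
\begin{cases}
P_\DD\setminus C & \text{if }\eps_\DD=1,\\
P_\DD\cap C & \text{if }\eps_\DD=0.
\end{cases}
\]
The label determines the imset.
Indeed, (a) and (b) with $T=\{k\}$ show that $c_\DD(\{k,i,j\})=1$ if and only if $k$ lies in exactly one of $C$ and $K_\DD$.
So the label determines $c_\DD$ on the sets of size $2$ and $3$ that contain $\{i,j\}$.
On the other sets of these sizes all members of $\FF$ agree, and Lemma~\ref{lem: small sets} applies.

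Next, let $\DD,\EE\in\FF$.
The set $T=K_\DD$ satisfies the hypothesis of (a) if $\eps_\DD=1$, and by (c) it satisfies the hypothesis of (b) if $\eps_\DD=0$.
Applying that observation to $\EE$ gives
\begin{equation}
\label{eq: triangular}
c_\EE(K_\DD\cup\{i,j\})=\eps_\DD
\iff
\eps_\EE=\eps_\DD\ \text{ and }\ K_\DD\subseteq K_\EE.
\end{equation}

Suppose, finally, that $\DD_1,\dots,\DD_m\in\FF$ have distinct imsets and satisfy an affine dependence
\[
\sum_{r=1}^m\lambda_r c_{\DD_r}=0,\qquad \sum_{r=1}^m\lambda_r=0,
\]
with $m\geq1$ and every $\lambda_r\neq0$.
Number them so that $|K_{\DD_1}|$ is largest.
Their labels are distinct, so by \eqref{eq: triangular} the coordinate $K_{\DD_1}\cup\{i,j\}$ equals $\eps_{\DD_1}$ in $c_{\DD_1}$ and equals $1-\eps_{\DD_1}$ in each of $c_{\DD_2},\dots,c_{\DD_m}$.
In this coordinate the dependence reads
\[
0=\lambda_1\eps_{\DD_1}-\lambda_1(1-\eps_{\DD_1})=\pm\lambda_1,
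\]
a contradiction.
\hfill\qed

\end{document}
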